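# On the price of admissibility in the risk allocation problem

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider a trader with a convex risk measure $\varrho$ on a nonatomic probability space who is in Pareto equilibrium with every law invariant partner. We ask how much is lost if allocations are required to be admissible, so that all shares have the sign of the total risk, or to be comonotone. The loss is measured per unit of oscillation, in the worst case over bounded risks and law invariant partners. If $\Delta$ is the deviation of $\varrho$ from law invariance, then the loss is at least $c\Delta^4$ for admissible allocations and at least $c\Delta^3$ for comonotone allocations. If the sign condition is imposed at $m$ levels, it is at least $c\min\{m\Delta^4,\Delta^3\}$. One family of coherent risk measures attains all these bounds up to an absolute constant. We also obtain a stability version, with the optimal exponent, of the theorem that dilatation monotone convex risk measures are law invariant.

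## 1 Introduction

Since Borch (1962), the study of optimal risk exchanges has relied on the fact that one may often restrict attention to contracts of a simple form. By the comonotone improvement result of Landsberger and Meilijson (1994), traders with law invariant convex risk measures lose nothing if they use only shares that increase with the total risk. This underlies the existence results of Jouini, Schachermayer, and Touzi (2008) and Filipović and Svindland (2008). Blier-Wong and Lauzier (2026) extend the reduction to constrained problems.

For preferences that are not law invariant, sufficient conditions for comonotonicity are given by Chateauneuf, Dana, and Tallon (2000) and Strzalecki and Werner (2011). Under heterogeneous beliefs, optimal allocations are usually not comonotone (see Liebrich (2024)). We determine how small the loss from such restrictions can be when law invariance fails by a given amount.

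Let $(\Omega,\mathcal A,P)$ be nonatomic, and let two traders have convex risk measures $\varrho$ and $\varrho_2$ on $L^\infty=L^\infty(P)$. The value of their allocation problem is

$$\widehat\varrho(X)=\inf\{\varrho(X_1)+\varrho_2(X_2);\ X_1+X_2=X\}. \tag{1.1}$$

Burgert and Rüschendorf (2006) call an allocation *admissible* if $X_i\ge0$ on $\{X\ge0\}$ and $X_i\le0$ on $\{X\le0\}$. The infimum in (1.1) over these allocations is the *admissible infimal convolution* $\varrho_*(X)$. Their Proposition 3.6 states that the Pareto equilibrium condition (E) implies

$$\varrho_*=\widehat\varrho. \tag{1.2}$$

For law invariant risk measures, (1.2) follows from comonotone improvement. In general it is false, even for coherent risk measures (Example 2.4).

Our main results show how far (1.2) and the comonotone reduction extend. Suppose that $\varrho$ satisfies (E) with every law invariant $\varrho_2$. Let $\pi_1(\varrho)$ be the largest gap $\varrho_*(X)-\widehat\varrho(X)$ per unit of oscillation of $X$, over all $X$ and all law invariant $\varrho_2$. Let $\pi_\infty(\varrho)$ be the corresponding gap for comonotone allocations. Finally, let $\Delta(\varrho)$ be the largest difference, in the same units, between the values of $\varrho$ at two risks with the same law. We prove that

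$$\pi_1(\varrho)\ge\frac{\Delta(\varrho)^4}{3600},\qquad \pi_\infty(\varrho)\ge\frac{\Delta(\varrho)^3}{3600}, \tag{1.3}$$

and that both exponents are optimal, already for coherent risk measures. We also determine the transition between the two orders. If the sign condition is imposed at $m$ levels of the total risk, the least possible gap is of order $\min\{m\Delta^4,\Delta^3\}$. The constants are not optimized, and no Fatou property is assumed.

The closest earlier result known to us is the theorem of Cherny and Grigoriev (2007). It states that a convex risk measure on a nonatomic space is law invariant if it never increases under conditional expectations. Fritz and Rivera (2025) show that products of conditional expectations approximate every measure preserving automorphism of a standard Lebesgue space. They use a discrete countercurrent heat exchanger, which also appears in Czartowski, de Oliveira Junior, and Korzekwa (2023), and they give its optimal efficiency for a fixed number of equal cells.

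We borrow the countercurrent idea for the proof of (1.3), in a form that handles all values of a risk simultaneously. To prove optimality we must control contractions on arbitrary events, with no bound on the number of cells. For this we combine the variance with a functional of Gini type. A similar pairing was used for a different mass movement problem by Paterson, Peres, Thorup, Winkler, and Zwick (2009).

Section 2 contains the definitions and the improvement results that we need. In Section 3 we prove the lower bound. In Section 4 we construct risk measures that attain it, and deduce a sharp quantitative form of the Cherny–Grigoriev theorem.

## 2 Admissible allocations, contractions, and comonotone improvement

We count losses as positive. Replacing $X$ by $-X$ gives the convention of Burgert and Rüschendorf (2006) and does not affect admissibility. A *convex risk measure* is thus a nondecreasing convex functional $\varrho:L^\infty\to\mathbb R$ with $\varrho(X+c)=\varrho(X)+c$, normalized by $\varrho(0)=0$. We write $X\sim Y$ for equality in law, $\operatorname{osc}X=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$, and $\operatorname{med}$ for the median of three numbers. The class of law invariant convex risk measures is denoted by $\mathcal L$.

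We use three known results. First, every $X$ can be written as $F_X^{-1}(W)$ with $W\sim U(0,1)$ (Ryff (1970)). For $X\in L^\infty$ and bounded nondecreasing $h$, the Hoeffding–Fréchet bound gives

$$\int_0^1F_X^{-1}(t)h(t)\,dt=\max\{E[Xh(W)];\ W\sim U(0,1)\}. \tag{2.1}$$

The maximum is attained whenever $X$ is a nondecreasing function of $W$.

Second, every $\varrho\in\mathcal L$ is consistent with the convex order:

$$Y\le_{\rm cx}X\quad\Longrightarrow\quad\varrho(Y)\le\varrho(X) \tag{2.2}$$

(see Föllmer and Schied (2004) and Jouini, Schachermayer, and Touzi (2006)). In particular, $\varrho(X)\ge EX$.

Third, call an allocation of $X$ *comonotone* if it has the form $(f_i(X))$, with nondecreasing $f_i:\mathbb R\to\mathbb R$ summing to the identity. The comonotone improvement result states that every allocation $(X_i)$ of $X$ in $L^\infty$ admits a comonotone allocation $(Y_i)$ of $X$ with

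$$Y_i\le_{\rm cx}X_i\quad\text{for all }i \tag{2.3}$$

(see Ludkovski and Rüschendorf (2008) and Filipović and Svindland (2008)).

By Burgert and Rüschendorf (2006, Proposition 3.2), condition (E) for two traders is equivalent to $\varrho(X)+\varrho_2(-X)\ge0$ for all $X$. The expectation is the smallest element of $\mathcal L$. Hence the convex risk measures that satisfy (E) with every $\varrho_2\in\mathcal L$ form the class

$$\mathcal R:=\{\varrho;\ \varrho(X)\ge EX\text{ for all }X\in L^\infty\}.$$

**Definition 2.1 (Admissibility at a level)** *An allocation $(X_1,X_2)$ of $X$ is admissible at level $t$ if there are constants $a_1,a_2$ with $a_1+a_2=t$ such that each $X_i-a_i$ lies a.s. between $0$ and $X-t$.*

Equivalently, $(X_1,X_2)$ is a.s. comparable with $(a_1,a_2)$ in the componentwise order. A comonotone allocation is admissible at every level, with $a_i=f_i(t)$.

For a finite set $T\subset\mathbb R$, let $\varrho_T(X)$ be the infimum in (1.1) over the allocations that are admissible at every $t\in T$. Let $\varrho_{\rm co}(X)$ be the infimum over comonotone allocations. Translation invariance gives $\varrho_{\{t\}}(X)=\varrho_*(X-t)+t$. For $\varrho\in\mathcal R$ and $\varrho_2\in\mathcal L$ we have

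$$EX\le\widehat\varrho(X)\le\varrho_T(X)\le\varrho_{\rm co}(X)\le\operatorname{ess\,sup}X. \tag{2.4}$$

**Definition 2.2 (Price and deviation)** *For $\varrho\in\mathcal R$ and $m\in\mathbb N$, the price $\pi_m(\varrho)$ is the least constant such that*

$$\varrho_T(X)\le\widehat\varrho(X)+\pi_m(\varrho)\operatorname{osc}X$$

*for all $\varrho_2\in\mathcal L$, $X\in L^\infty$ and $|T|\le m$. The price $\pi_\infty(\varrho)$ is defined in the same way with $\varrho_{\rm co}$ in place of $\varrho_T$.*

*For any convex risk measure $\varrho$, the deviation from law invariance $\Delta(\varrho)$ is the least constant such that*

$$\varrho(Y)\le\varrho(X)+\Delta(\varrho)\operatorname{osc}X\quad\text{whenever }X\sim Y.$$

These definitions agree with those in the introduction. We have $0\le\Delta\le1$ and, by (2.4), $0\le\pi_1\le\pi_2\le\dots\le\pi_\infty\le1$.

**Remark 2.3** The prices do not change if there are several partners $\varrho_2,\dots,\varrho_n\in\mathcal L$. By (2.2) and (2.3), their infimal convolution can be computed over comonotone allocations, and so it belongs to $\mathcal L$. Merging their shares, or splitting their total share comonotonically, preserves both comonotonicity and admissibility at any level. They therefore act as a single partner.

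The next example shows that (E) does not imply (1.2). It also shows that a small deviation does not force a small price, so the inequalities (1.3) have no converse.

**Example 2.4** Let $0<\varepsilon<1/3$, and let $A,B$ be disjoint events with $P(A)=\varepsilon$ and $P(B)=\varepsilon^3$. Take the expected shortfall

$$\varrho_2(X)=\sup\{E[ZX];\ 0\le Z\le1/\varepsilon,\ EZ=1\}$$

and put

$$\varrho(X)=\max\{EX,\ (1-\varepsilon)\varrho_2(X)+\varepsilon E(X\mid B)\}.$$

Then $\varrho\in\mathcal R$ is coherent and $\Delta(\varrho)\le\varepsilon$. The allocation $(1_A-\varepsilon^{-1}1_B,\ \varepsilon^{-1}1_B)$ gives $\widehat\varrho(1_A)\le2\varepsilon$.

For $0\le t\le1$, an admissible allocation of $1_A-t$ has $X_1\ge-t$ everywhere and $X_2\ge0$ on $A$. Since $\varrho_2\ge E(\,\cdot\mid A)$, we obtain

$$\varrho_*(1_A-t)\ge(1-\varepsilon)(1-t)-\varepsilon t=1-\varepsilon-t.$$

Thus $\pi_1(\varrho)\ge1-3\varepsilon$. For $t<0$ we have $\varrho_*(1_A-t)>0$ by (2.4). So the translation invariant modification $\widehat\varrho_*(X)=\inf\{t;\ \varrho_*(X-t)\le0\}$ also satisfies $\widehat\varrho_*(1_A)\ge1-\varepsilon$. Hence the identity $\widehat\varrho_*=\widehat\varrho$ in Theorem 3.9 of Burgert and Rüschendorf (2006) fails as well.

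We need two refinements of (2.3) which control how the improved share is coupled with the original one. Call $Y$ a *contraction* of $X$ if $EY=EX$ and, for some constant $c$, $Y$ lies a.s. between $X$ and $c$. Then $Y\le_{\rm cx}X$. Indeed, after subtracting a supporting line at $c$, a convex function $\phi$ has its minimum at $c$, so that $\phi(Y)\le\phi(X)$.

**Proposition 2.5** *Let $(X_1,X_2)$ be an allocation of $X$ in $L^\infty$.*

*a) If $T\subset\mathbb R$ has $m$ elements, there is an allocation $(Y_1,Y_2)$ of $X$ that is admissible at every $t\in T$ and in which each $Y_i$ is obtained from $X_i$ by $m$ successive contractions.*

*b) There is a comonotone allocation $(Y_1,Y_2)$ of $X$ with $Y_i\le_{\rm cx}X_i$ and*

$$E(X_1-Y_1)^2\le EX_1^2-EY_1^2.$$

**Proof:** a) Fix $t\in T$. For $c\in\mathbb R$ define

$$\Psi_c(x_1,x_2)=\big(\operatorname{med}(x_1,\,c,\,c+x_1+x_2-t),\ \operatorname{med}(x_2,\,t-c,\,x_1+x_2-c)\big).$$

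This map preserves the componentwise order and the sum of the coordinates. It therefore preserves admissibility at any level. The allocation $(Y_1,Y_2)=\Psi_c(X_1,X_2)$ is admissible at $t$, with constants $(c,t-c)$.

The mean $EY_1$ is continuous in $c$, and $|Y_1-c|\le|X-t|$. So we can choose $c$ with $EY_1=EX_1$. Then $Y_1$ and $Y_2$ are contractions of $X_1$ and $X_2$, towards $c$ and $t-c$ respectively. Repeat this step for each level in $T$.

b) We select an improvement by strictly convex minimization, in the spirit of Carlier, Dana, and Galichon (2012). The set

$$\mathcal K=\{Y;\ Y\le_{\rm cx}X_1,\ X-Y\le_{\rm cx}X_2\}$$

is uniformly bounded, convex and closed in $L^2$, and it contains $X_1$. Let $Y_1$ be its unique element of minimal $L^2$-norm. Then $E[Y_1(X_1-Y_1)]\ge0$, which is the stated inequality.

Apply (2.3) to $(Y_1,X-Y_1)$. The first component of the improved allocation lies in $\mathcal K$ and has no larger norm, so it equals $Y_1$. Hence $(Y_1,X-Y_1)$ is comonotone. $\square$

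## 3 Lower bound for the price of admissibility

For a family $\mathcal B=\{B_1,\dots,B_k\}$ of disjoint events of positive probability, let $M_{\mathcal B}X$ equal $E(X\mid B_j)$ on $B_j$ and $X$ outside their union. We first show that the price for $m$ levels controls the effect of averaging on $m$ events. To do so we construct a suitable law invariant partner from a scenario measure of $\varrho$.

**Lemma 3.1** *Let $\varrho\in\mathcal R$, $X\in L^\infty$ and $k\le m\le\infty$. Let $w_j$ be the oscillation of $X$ on $B_j$, and put $w=\sum_jw_j$. Then*

$$\varrho(M_{\mathcal B}X)\le\varrho(X)+\pi_m(\varrho)\,(\operatorname{osc}X+w).$$

**Proof:** Write $M=M_{\mathcal B}$. Since $\varrho$ is convex and norm continuous, it has a subgradient $Q\in(L^\infty)^*$ at $MX$. By monotonicity and translation invariance, $Q$ is positive and $Q(1)=1$. The same holds for $R:=Q\circ M$, and

$$\varrho(V)\ge\varrho(MX)+Q(V)-R(X),\qquad V\in L^\infty. \tag{3.1}$$

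We identify events with their indicators. Put

$$c_j=\frac{Q(B_j)}{P(B_j)},\qquad \nu_j(V)=Q(V1_{B_j})-c_jE[V1_{B_j}].$$

Then $\nu_j(1)=0$ and $Q-R=\sum_j\nu_j$, and $R=c_jP$ on subsets of $B_j$.

*The partner.* Let $r_j=\sup_{G\in\mathcal A}(R(G)-c_jP(G))\ge0$. Define $g(0)=0$ and

$$g(p)=\min\{1,\ r_1+c_1p,\ \dots,\ r_k+c_kp\},\qquad 0<p\le1.$$

The function $g$ is nondecreasing and concave. It satisfies $R(G)\le g(P(G))$ for all $G$, and in particular $g(1)=1$. Let $\varrho_2$ be the distortion risk measure given by

$$\varrho_2(V)=\int_0^\infty g(P(V>x))\,dx\quad\text{for }V\ge0$$

and extended by translation. It is coherent and law invariant (Föllmer and Schied (2004, Section 4.6)). Integration over level sets shows that $\varrho_2\ge R$, first for simple functions and then, by norm continuity, on $L^\infty$.

*The total risk.* Fix $\varepsilon>0$. Choose $A_j\subset B_j$ with $\nu_j(A_j)\ge\sup_A\nu_j(A)-\varepsilon$. Functions with values in $[0,1]$ are uniform limits of convex combinations of indicators. Hence

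$$\nu_j(f)\le\nu_j(A_j)+\varepsilon\quad\text{whenever }0\le f\le1\text{ on }B_j. \tag{3.2}$$

Choose $G_j$ with $R(G_j)-c_jP(G_j)\ge r_j-\varepsilon$. On subsets of $B_i$ we have $R-c_jP=(c_i-c_j)P$. We may therefore modify $G_j$, keeping this inequality, so that $G_j\cap B_j=A_j$ and $G_j\cap B_i\in\{\emptyset,B_i\}$ for $i\ne j$. Put

$$H=\sum_jw_j1_{G_j},\qquad S=X+H.$$

By sublinearity, $\varrho_2(H)\le\sum_jw_j(r_j+c_jP(G_j))\le R(H)+\varepsilon w$. Thus

$$\widehat\varrho(S)\le\varrho(X)+R(H)+\varepsilon w. \tag{3.3}$$

*The levels.* On $B_j$ we have $S=X+w_j1_{A_j}+b_j$ for a constant $b_j$. Let $t_j=b_j+\operatorname{ess\,sup}_{B_j}X$ and $T=\{t_1,\dots,t_k\}$. Then

$$0\le S-t_j\le w_j\ \text{ on }A_j,\qquad -w_j\le S-t_j\le0\ \text{ on }B_j\setminus A_j.$$

Let $(S_1,S_2)$ be an allocation of $S$ that is admissible at every $t_j$. For each $j$ there is a constant $a$ such that $S_1-a$ lies between $0$ and $S-t_j$. Consequently,

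$$0\le w_j1_{A_j}-(S_1-a)\le w_j\quad\text{on }B_j.$$

From (3.2) and $\nu_j(1)=0$ we get $\nu_j(S_1)\ge-\varepsilon w_j$. Summing over $j$ gives $Q(S_1)\ge R(S_1)-\varepsilon w$. Together with (3.1) and $\varrho_2\ge R$, this yields

$$\varrho(S_1)+\varrho_2(S_2)\ge\varrho(MX)+R(H)-\varepsilon w.$$

Comparing with (3.3), we obtain

$$\varrho(MX)-\varrho(X)-2\varepsilon w\le\varrho_T(S)-\widehat\varrho(S)\le\pi_m(\varrho)(\operatorname{osc}X+w).$$

Now let $\varepsilon\to0$. $\square$

Next we pass from a risk to an arbitrary rearrangement of it by a controlled number of averaging steps. States in which the risk has to rise are matched, level by level, with states in which it has to fall.

**Lemma 3.2** *Let $\varrho$ be a convex risk measure, $N\ge2$ an integer and $\gamma\ge0$. Suppose that*

$$\varrho(M_{\mathcal B}V)\le\varrho(V)+\gamma$$

*whenever $0\le V\le N+1$, $|\mathcal B|\le N$, and $V$ has oscillation at most $2$ on each event of $\mathcal B$. Then for all $X\sim Y$ with values in $[0,N]$,*

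$$\varrho(Y)\le\varrho(X)+3+(2N^2-N)\gamma.$$

**Proof:** We have $\lfloor X\rfloor\sim\lfloor Y\rfloor$, $\lfloor X\rfloor\le X$ and $Y\le\lfloor Y\rfloor+1$. So it suffices to prove the bound with $2$ in place of $3$ for integer valued $X,Y$.

Let $K=2N^2$. Since $(X,Y)$ takes finitely many values and $P$ is nonatomic, there is a random variable $L$ that is uniform on $\{1,\dots,K\}$ and independent of $(X,Y)$. For $0\le r\le K-N$ define

$$V_r=\begin{cases}\operatorname{med}(X,\,Y,\,r+1-L)&\text{on }\{X\le Y\},\\ 1+\operatorname{med}(X,\,Y,\,L-r-1)&\text{on }\{X>Y\}.\end{cases}$$

Then $0\le V_r\le N+1$, and

$$V_0\le X+1,\qquad V_{K-N}\ge Y1_{\{L\le K-2N\}}. \tag{3.4}$$

Fix $1\le r\le K-N$. The variables $V_{r-1}$ and $V_r$ differ only on the pairwise disjoint events

$$C_j=\{X<j\le Y,\ L=r+1-j\},\qquad D_j=\{Y<j\le X,\ L=r+j\},\qquad1\le j\le N.$$

We have $V_{r-1}=j-1$ on $C_j$ and $V_{r-1}=j+1$ on $D_j$, while $V_r=j$ on both. Since $1\le r+j\le K$ and $X\sim Y$,

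$$P(D_j)=\frac{P(Y<j\le X)}K=\frac{P(X<j\le Y)}K\ge P(C_j).$$

So the mean of $V_{r-1}$ on $C_j\cup D_j$ is at least $j$ whenever this event is not null. Let $\mathcal B$ consist of these nonnull unions. Then $V_r\le M_{\mathcal B}V_{r-1}$, and hence $\varrho(V_r)\le\varrho(V_{r-1})+\gamma$. By (3.4),

$$\varrho\big(Y1_{\{L\le K-2N\}}\big)\le\varrho(X)+1+(K-N)\gamma.$$

The same bound holds for each of the $K$ cyclic shifts of $L$. The average of the corresponding arguments on the left is $(1-1/N)Y\ge Y-1$. Convexity and monotonicity finish the proof. $\square$

In what follows, $\min\{mx^4,x^3\}$ means $x^3$ if $m=\infty$.

**Theorem 3.3 (Lower bound)** *For every $\varrho\in\mathcal R$ and every $m\in\mathbb N\cup\{\infty\}$,*

$$\pi_m(\varrho)\ge\frac1{3600}\min\{m\,\Delta(\varrho)^4,\ \Delta(\varrho)^3\}.$$

**Proof:** We may assume $\Delta=\Delta(\varrho)>0$. Put $N=\lceil4/\Delta\rceil\le5/\Delta$. Let $q=\lceil N/m\rceil$, with $q=1$ if $m=\infty$.

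A family of at most $N$ events splits into at most $q$ subfamilies of at most $m$ events each. Averaging on one subfamily preserves the range $[0,N+1]$ and does not change the values on the others. Repeated use of Lemma 3.1 therefore gives the hypothesis of Lemma 3.2 with $\gamma=q(3N+1)\pi_m(\varrho)$. As $(2N^2-N)(3N+1)\le6N^3$, we get

$$\varrho(Y)-\varrho(X)\le3+6N^3q\,\pi_m(\varrho)$$

for all $X\sim Y$ with values in $[0,N]$.

For $\lambda>0$, the rescaling $\varrho\mapsto\lambda^{-1}\varrho(\lambda\,\cdot)$ maps $\mathcal R$ and $\mathcal L$ onto themselves and leaves $\pi_m$ unchanged. Applying the last inequality to all rescalings of $\varrho$ and using translation invariance, we obtain

$$\Delta\le\frac3N+6N^2q\,\pi_m(\varrho).$$

Here $3/N\le3\Delta/4$, $N^2\le25/\Delta^2$, and $q\le1+N/m\le6\max\{1,1/(m\Delta)\}$. The assertion follows. $\square$

In particular, we obtain the exact range of validity of (1.2) against law invariant partners.

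**Corollary 3.4** *For $\varrho\in\mathcal R$ the following are equivalent.*

1. *$\varrho$ is law invariant.*
2. *$\varrho_{\rm co}=\widehat\varrho$ for every $\varrho_2\in\mathcal L$.*
3. *$\varrho_*=\widehat\varrho$ for every $\varrho_2\in\mathcal L$.*

**Proof:** By (2.2) and (2.3), 1 implies 2. By (2.4), 2 implies 3. Condition 3 says that $\pi_1(\varrho)=0$, and Theorem 3.3 then gives $\Delta(\varrho)=0$. $\square$

## 4 Coherent risk measures with minimal price

The proof of Theorem 3.3 uses about $\Delta^{-2}$ rounds, each with about $\Delta^{-1}$ events. The comonotone price is paid once per round and the admissible price once per event. We now show that the resulting orders cannot be improved.

Fix $0<\eta\le1/4$ and a random variable $\sigma$ with $P(\sigma=1)=P(\sigma=-1)=1/2$. Define

$$\psi(u)=\int_0^u(1-2|x|)_+\,dx,\qquad h(t)=\operatorname{med}\Big(-1,\ 1,\ \frac{t-1/2}{2\eta}\Big).$$

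The function $\psi$ is $1$-Lipschitz and $\psi'$ is $2$-Lipschitz. Further, $\psi=1/4$ on $[1/2,\infty)$ and $\psi=-1/4$ on $(-\infty,-1/2]$. On the convex set $\mathcal U=\{U;\ |U|\le1,\ EU=0\}$ consider

$$J(U)=\tfrac14+E[\sigma\psi(U)],\qquad v(U)=E(1-U^2),\qquad \Gamma(U)=\int_0^1\big(|h(t)|-F_U^{-1}(t)h(t)\big)\,dt.$$

The functional $J$ takes values in $[0,1/2]$. It measures progress from $-\sigma$, where it equals $0$, to $\sigma$, where it equals $1/2$. The functionals $v$ and $\Gamma$ measure loss of dispersion. Both are nonnegative and vanish at $\pm\sigma$.

By (2.1), $\Gamma$ is concave and $1$-Lipschitz in $L^1$, and the map $X\mapsto\int_0^1F_X^{-1}(1+h)\,dt$ belongs to $\mathcal L$. Hence (2.2) gives, for $U\in\mathcal U$,

$$U'\le_{\rm cx}U\quad\Longrightarrow\quad U'\in\mathcal U,\quad v(U')\ge v(U),\quad\Gamma(U')\ge\Gamma(U). \tag{4.1}$$

Put

$$\Phi=\eta J-v-\Gamma,\qquad\mathcal C=\{U\in\mathcal U;\ \Phi(U)\le0\}.$$

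The functions $u^2\pm\eta\psi(u)$ are convex, so $\Phi$ and $\mathcal C$ are convex. We have $\Phi(-\sigma)=0$ and $\Phi(0)=-2+9\eta/4\le-1$. Convexity therefore gives, for $U\in\mathcal U$ and $\theta\ge0$,

$$\Phi(U)\le\theta\quad\Longrightarrow\quad U\in(1+\theta)\mathcal C. \tag{4.2}$$

The set $\mathcal C$ contains $-\sigma$. The next lemma shows that it stays at distance of order at least $\eta$ from $\sigma$, although it is invariant under the operations of Proposition 2.5 up to much smaller errors.

**Lemma 4.1** *Let $U\in\mathcal C$.*

*a) $E[\sigma U]\le1-\eta/7$.*

*b) If $U'$ is a contraction of $U$, then $U'\in(1+\eta^4)\mathcal C$.*

*c) If $U'\le_{\rm cx}U$ and $E(U-U')^2\le EU^2-EU'^2$, then $U'\in(1+\eta^3)\mathcal C$.*

**Proof:** a) Put $e=E|U-\sigma|=1-E[\sigma U]$. Then $J(U)\ge1/2-e$, $v(U)\le2e$ and $\Gamma(U)\le e$. So $\Phi(U)\le0$ gives $\eta(1/2-e)\le3e$, and hence $e\ge\eta/7$.

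In b) and c) we have $U'\le_{\rm cx}U$. If $v(U)\ge\eta/2$, then (4.1) gives $\Phi(U')\le\eta/2-v(U')\le0$, and we are done. We may thus assume

$$v(U)<\eta/2. \tag{4.3}$$

By (4.2), it suffices to bound $\Phi(U')-\Phi(U)$ by $\eta^4$ in b) and by $\eta^3$ in c). Write $D=|U-U'|$.

b) Let $U'$ lie between $U$ and $c$. Then $D\le|U-c|$. Since $EU=EU'$,

$$v(U')-v(U)=E\big[(U-c)^2-(U'-c)^2\big]\ge E\big[D\,|U-c|\big]. \tag{4.4}$$

Suppose first that $|c|\ge3/4$. Where $|U-c|<\eta$, both $U$ and $U'$ lie in one interval on which $\psi$ is constant. Hence $\eta|\psi(U')-\psi(U)|\le D|U-c|$ everywhere. By (4.1) and (4.4), $\Phi(U')\le\Phi(U)$.

Now let $|c|<3/4$. Put $p=P(U\le c)$, and let $\xi=1$ on $\{U>c\}$ and $\xi=-1$ elsewhere. Then $1+\xi U\ge1/4$, so

$$|\xi-U|=1-\xi U\le4(1-U^2).$$

By (4.3), $|1-2p|=|E(\xi-U)|<2\eta$. Thus $h$ has slope $1/(2\eta)$ on $[p-2\eta^2,p+2\eta^2]$, and

$$|h(t)-h(p)|\ge\eta\quad\text{whenever }|t-p|\ge2\eta^2. \tag{4.5}$$

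We have $U'\ge c$ on $\{\xi=1\}$ and $U'\le c$ on $\{\xi=-1\}$. So both $U'$ and $\xi$ are nondecreasing functions of $Z=U'+\xi$. Write $Z=F_Z^{-1}(W)$ with $W\sim U(0,1)$. Then $U'$ is a nondecreasing function of $W$, and $\{U\le c\}=\{W\le p\}$ a.s. In particular, $U-U'$ and $h(W)-h(p)$ never have opposite signs. Using (2.1) and $E(U-U')=0$, we get

$$\Gamma(U')-\Gamma(U)\ge E[(U-U')h(W)]=E\big[D\,|h(W)-h(p)|\big]. \tag{4.6}$$

Since $J(U')-J(U)\le ED$, the estimates (4.4) and (4.6) give

$$\Phi(U')-\Phi(U)\le E\Big[D\big(\eta-|U-c|-|h(W)-h(p)|\big)\Big].$$

The integrand is at most $D(\eta-D)\le\eta^2/4$. By (4.5), it can be positive only on $\{|W-p|<2\eta^2\}$, which has probability at most $4\eta^2$. The expectation is therefore at most $\eta^4$.

c) We have $|\psi(U')-\psi(U)|\le\psi'(U)D+D^2$ and $\psi'(U)^2\le1-U^2$. Put $x=\|D\|_2$. The Cauchy–Schwarz inequality and (4.3) give

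$$J(U')-J(U)\le x\sqrt{\eta/2}+x^2.$$

By assumption, $v(U')-v(U)\ge x^2$. Together with (4.1) this yields

$$\Phi(U')-\Phi(U)\le\eta x\sqrt{\eta/2}-(1-\eta)x^2\le\frac{\eta^3}{8(1-\eta)}\le\eta^3.\qquad\square$$

**Theorem 4.2 (Optimality)** *For $0<\eta\le1/4$, the functional*

$$\varrho^{\eta}(X):=\inf\{a+s/2;\ a\in\mathbb R,\ s\ge0,\ U\in\mathcal C,\ X\le a+sU\} \tag{4.7}$$

*is a coherent risk measure in $\mathcal R$. It satisfies $\Delta(\varrho^\eta)\ge\eta/28$ and*

$$\pi_m(\varrho^\eta)\le2\min\{m\eta^4,\eta^3\}\quad\text{for all }m\in\mathbb N\cup\{\infty\}.$$

*Consequently, for $0<d\le1/112$ and all such $m$,*

$$\frac{\min\{md^4,d^3\}}{3600}\ \le\ \inf\{\pi_m(\varrho);\ \varrho\in\mathcal R,\ \Delta(\varrho)\ge d\}\ \le\ 2\cdot28^4\min\{md^4,d^3\}.$$

**Proof:** Write $\varrho=\varrho^\eta$. Every triple in (4.7) has $a\ge EX$, so $EX\le\varrho(X)\le\operatorname{ess\,sup}X$. Monotonicity, translation invariance and positive homogeneity are immediate. Subadditivity follows from the convexity of $\mathcal C$.

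*The deviation.* Since $-\sigma\in\mathcal C$, we have $\varrho(-\sigma)\le1/2$. Let $b=1-\eta/7$, and consider the probability density $Z=1+\sigma/(2b)$. If $\sigma\le a+sU$ as in (4.7), then Lemma 4.1 a) gives

$$\frac1{2b}=E[Z\sigma]\le a+\frac{s}{2b}E[\sigma U]\le a+\frac s2.$$

Hence $\varrho(\sigma)\ge1/2+\eta/14$. As $\sigma\sim-\sigma$ and $\operatorname{osc}\sigma=2$, we get $\Delta(\varrho)\ge\eta/28$.

*The prices.* Let $\varrho_2\in\mathcal L$, $X\in L^\infty$ and $\varepsilon>0$. Take a nearly optimal allocation in (1.1) and a nearly optimal triple in (4.7) for its first component. By monotonicity and translation invariance of $\varrho_2$, we obtain $s\ge0$ and $U\in\mathcal C$ with

$$s/2+\varrho_2(X-sU)\le\widehat\varrho(X)+\varepsilon.$$

Since $\varrho_2(X-sU)\ge EX$, it follows from (2.4) that $s/2\le\operatorname{osc}X+\varepsilon$.

Apply Proposition 2.5 to the allocation $(sU,X-sU)$. The relations between $U$ and $U'$ in Lemma 4.1 b) and c) are invariant under positive scaling. We therefore obtain an allocation $(Y_1,Y_2)$ of $X$ with

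$$Y_1\in s(1+\theta)\mathcal C,\qquad Y_2\le_{\rm cx}X-sU.$$

For admissibility at $m$ prescribed levels we can take $\theta=(1+\eta^4)^m-1$, and for comonotonicity we can take $\theta=\eta^3$. If $s=0$, the allocation $(0,X)$ serves in both cases. By (4.7) and (2.2),

$$\varrho(Y_1)+\varrho_2(Y_2)\le(1+\theta)\frac s2+\varrho_2(X-sU)\le\widehat\varrho(X)+\varepsilon+\theta(\operatorname{osc}X+\varepsilon).$$

Thus $\pi_m\le\pi_\infty\le\eta^3$ for all $m$. If $m\eta\le1$, we also have $\pi_m\le(1+\eta^4)^m-1\le2m\eta^4$. This proves the bound on the prices.

The last assertion follows from Theorem 3.3 and the choice $\eta=28d$. $\square$

The same lemmas determine the stability of the Cherny–Grigoriev theorem. For a convex risk measure $\varrho$, let $\delta(\varrho)$ be the least constant such that

$$\varrho(E(X\mid\mathcal G))\le\varrho(X)+\delta(\varrho)\operatorname{osc}X$$

for all $X\in L^\infty$ and all sub-$\sigma$-algebras $\mathcal G\subset\mathcal A$. Their theorem says that $\delta(\varrho)=0$ implies $\Delta(\varrho)=0$.

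**Corollary 4.3 (Approximate dilatation monotonicity)** *Every convex risk measure on a nonatomic probability space satisfies*

$$\Delta(\varrho)\le\big(300\,\delta(\varrho)\big)^{1/3}.$$

*The exponent $1/3$ is optimal, since $\delta(\varrho^\eta)\le\eta^3$ and $\Delta(\varrho^\eta)\ge\eta/28$.*

**Proof:** Each $M_{\mathcal B}$ is a conditional expectation, so Lemma 3.2 applies with $\gamma=(N+1)\delta$. Rescaling as in the proof of Theorem 3.3 gives $\Delta\le3/N+3N^2\delta$. If $\Delta>0$, the choice $N=\lceil4/\Delta\rceil$ yields $\Delta^3\le300\,\delta$.

Now let $X\le a+sU$ as in (4.7), with $a+s/2\le\varrho^\eta(X)+\varepsilon$. Since $a\ge EX$, we have $s/2\le\operatorname{osc}X+\varepsilon$. The variable $U'=E(U\mid\mathcal G)$ satisfies the hypotheses of Lemma 4.1 c), and $E(X\mid\mathcal G)\le a+sU'$. Hence

$$\varrho^\eta(E(X\mid\mathcal G))\le a+(1+\eta^3)\frac s2\le\varrho^\eta(X)+\varepsilon+\eta^3(\operatorname{osc}X+\varepsilon).$$

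Letting $\varepsilon\to0$ gives $\delta(\varrho^\eta)\le\eta^3$. $\square$

**Remark 4.4** Lemma 4.1 also bounds the number of factors needed in the approximation theorem of Fritz and Rivera (2025). Suppose that $k$ conditional expectations, with respect to arbitrary $\sigma$-algebras, carry $-\sigma$ to within $\varepsilon$ of $\sigma$ in $L^1$, where $0<\varepsilon\le1/56$. Parts a) and c) with $\eta=14\varepsilon$ give

$$1-\varepsilon\le(1+\eta^3)^k(1-2\varepsilon).$$

It follows that $k\eta^3\ge\varepsilon$, that is, $k\ge14^{-3}\varepsilon^{-2}$.
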